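\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{example}[theorem]{\bf Example}
\newcommand{\convd}{\xrightarrow{\mathcal D}}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\tm}{\widetilde\mu}
\newcommand{\tp}{\widetilde\pi}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\tell}{\widetilde\ell}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
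\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Sharp observation horizons for likelihood inference in composite birth-death processes conditioned on survival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation from one surviving trajectory of a birth-death process with $K$ unmarked birth mechanisms. Lalovic, Georgiou and Kiss proved asymptotic normality for a local estimator, at fixed population size $N$, under the $Q$-process surrogate and under assumptions of identifiability and non-singular information. We prove it for the global maximiser under the exact survival-conditioned law, and replace the two assumptions by an explicit sharp criterion.

Our main result lets $N$ and the horizon $T$ grow together in the simplicial SIS model. The estimator is consistent and asymptotically normal when $T\gg N^{2K-2}$ for a subcritical outbreak, when $T\gg N^{K-2}$ for an endemic one, and when $\alpha T-\frac{2K-2}{2K-1}\log N\to\infty$ for one that grows at rate $\alpha$ from a few cases. Each threshold is exact: when it fails, no estimator is locally uniformly consistent. The same thresholds govern the test for the highest-order mechanism.
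\end{abstract}

\section{Introduction}
In models of higher-order contagion, an individual can be infected by a single contact or by a group acting together \cite{IPBL}. Often the only available record is the number of infected individuals over time. Inference from such a record meets two obstacles. The mechanism behind each infection is hidden, and the record exists only because the outbreak survived.

Lalovic, Georgiou and Kiss \cite{LGK} formulated this problem for birth-death chains on $\{0,\dots,N\}$ whose birth rate is a sum of $K$ known functions with unknown coefficients. Their main theorem \cite[Theorem 6.5]{LGK} says that a root of the conditional score equation is consistent and asymptotically normal as the horizon $T$ grows. The root is required to lie in a small neighbourhood of the truth. Identifiability and non-singular information are assumed, and the data are drawn from the $Q$-process instead of the process conditioned to survive until $T$. Most importantly, $N$ is fixed. The theorem therefore does not say how long a large population must be watched before its mechanisms can be separated.

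Likelihood theory for linear birth-death processes goes back at least to Keiding \cite{Keiding}. Estimators that are consistent conditionally on survival were developed by Braunsteins, Hautphenne and Minuesa \cite{BHM} for branching processes, and by Hautphenne and Horton \cite{HH} for subcritical birth-death processes. Limit theorems are transferred from the $Q$-process to the conditioned law in these papers and in \cite{CV,Oc}. We use the same idea.

For large populations, Gaussian approximations underlie the estimation methods of \cite{RTP,LT}, and \cite{CCMM} estimates resilience from a quasi-stationary sample. Quasi-stationary behaviour is analysed in \cite{BP,CCM,Pr} for one stable equilibrium and in \cite{HYZ,Zhou} in the bistable case. Muslim \cite{Muslim} shows that aggregate data determine a group-size distribution only through finitely many moments. To our knowledge, the horizon needed to separate birth mechanisms has not been determined, and no limit theorem for the conditional MLE is known when $N$ and $T$ both grow.

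We make two contributions. For the general model at fixed $N$, we prove a global version of the theorem of \cite{LGK} under the exact law, with an explicit and sharp hypothesis. For the simplicial SIS model, we extend the theorem to growing $N$ in three regimes, down to the horizon below which consistent estimation is impossible.

Section~\ref{sec:model} describes the model and summarises the results. Section~\ref{sec:Q} recalls survival conditioning, and Section~\ref{sec:lik} defines the estimators and settles identifiability. The limit theorems and the test are stated in Section~\ref{sec:asym} and discussed in Section~\ref{sec:disc}. Proofs are in the appendices.

\section{Model and main results}\label{sec:model}
\subsection{Running example: the simplicial SIS epidemic}
Fix $K\ge2$. In a population of size $N$, each set of $i\le K$ infected individuals infects each susceptible at rate $\beta_i=b_i/N^i$, and individuals recover at rate $\mu$. The infected count has death rates $\mu_k=\mu k$ and birth rates
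\[
\lambda_k=\sum_{i=1}^K\beta_i\binom ki(N-k)=k\Big(1-\frac kN\Big)P^N_b\Big(\frac kN\Big),\qquad
P_b^N(z)=\sum_{i=1}^K\frac{b_i}{i!}\prod_{j=1}^{i-1}\Big(z-\frac jN\Big).
\]
When $N$ varies, the parameter is $\theta=(b_1,\dots,b_K,\mu)$. For $z\in[0,1]$ put
\[
P_b(z)=\sum_{i=1}^K\frac{b_i}{i!}z^{i-1},\qquad R(z)=\frac{(1-z)P_b(z)}{\mu},\qquad D(z)=\max_{0\le z'\le z}\int_{z'}^z\log R .
\]
The mean-field equation is $\dot z=\mu z(R(z)-1)$, and $D(z)$ measures the barrier against extinction at prevalence $z$. The admissible set is $\mathcal A=\{\theta:\mu>0,\ P_b>0\text{ on }[0,1]\}$. It is open and contains the positive orthant, as well as its faces $b_i=0$ for $i\ge2$.

\begin{definition}
A parameter $\theta\in\mathcal A$ is \emph{subcritical} if $\max R<1$. It is \emph{endemic} if $\max R>1$, the function $D$ has a unique maximiser $z_*$, and $R'(z_*)<0$. It is \emph{invasive} if it is endemic and $R>1$ on $[0,z_*)$.
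\end{definition}

At an endemic parameter, $0<z_*<1$ and $R(z_*)=1$. Other stable equilibria, including $0$, are allowed. All three classes are open, and almost every parameter is subcritical or endemic (Lemma~\ref{lem:generic}). For $K=2$, invasive simply means $b_1>\mu$.

\subsection{Composite birth-death model}
The general model of \cite{LGK} is a chain $X$ on $\{0,\dots,N\}$, absorbed at $0$, with rates
\[
\lambda_k=\sum_{i=1}^K\beta_if_i(k),\qquad \mu_k=\mu\,r(k),\qquad q_k=\lambda_k+\mu_k .
\]
The functions $f_i\ge0$ and $r$ are known, $f_i(0)=f_i(N)=r(0)=0$, and $r(k)>0$ for $k\ge1$. The parameter $\theta=(\beta,\mu)$ ranges over
$\mathcal A_N=\{\mu>0,\ \lambda_k>0\text{ for }1\le k<N\}$.
We observe $(X_t)_{t\le T}$, started at $x_0\ge1$, without birth marks. With $\tau_0$ the extinction time, the law of the data is
\[
\bP^{(T)}_\theta=\bP_{x_0,\theta}(\,\cdot\mid\tau_0>T).
\]
The true parameter is denoted by $\theta_0$.

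\subsection{Main results}
At fixed $N$, Theorem~\ref{thm:fixed} shows that the global conditional MLE is asymptotically normal and efficient under $\bP^{(T)}_{\theta_0}$. If $r$ is nondecreasing, the only requirement is that the $f_i$ be linearly independent.

Theorem~\ref{thm:main} treats the SIS model as $N,T\to\infty$. Each mechanism has an effective sample size $n_i$, given in the table below. In the last row, $\alpha=b_1-\mu$ and $M=\min(N,e^{\alpha T})$, evaluated at $\theta_0$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cllll}
\hline
Regime & $\theta_0$ & Initial state $x_0$ & $n_i$ & $n_K\to\infty$ means\\
\hline
(S) & subcritical & fixed & $T/N^{2i-2}$ & $T\gg N^{2K-2}$\\
(E) & endemic & $Nz_*+O(\sqrt N)$ & $T/N^{K-2}$ & $T\gg N^{K-2}$\\
(G) & invasive & fixed & $M^{2i-1}/N^{2i-2}$ & $\alpha T-\frac{2K-2}{2K-1}\log N\to\infty$\\
\hline
\end{tabular}
\end{center}
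The MLE of $b_i$ has error $O_P(n_i^{-1/2})$, and the whole vector is asymptotically normal when $n_K\to\infty$. If $n_i$ stays bounded, no method can recover $b_i$.

The exponents have a simple interpretation. Separating $K$ mechanisms amounts to fitting a polynomial of degree $K-1$ over the prevalences visited by the path. The three regimes supply about $T$, $NT$ and $M$ events, over ranges of width $1/N$, $N^{-1/2}$ and $M/N$ respectively.

\section{Survival conditioning and the Doob transform}\label{sec:Q}
Let $Q^+$ be the generator restricted to $\{1,\dots,N\}$. Let $\gamma<0$ be its principal eigenvalue, $h>0$ the right eigenvector, and $\nu$ the left eigenvector normalised to be a probability. Put $h(0)=0$ and $\eta_k=\log\{h(k+1)/h(k)\}$. The $Q$-process has law $\tP_\theta$, generator $\tL$, invariant law $\tp\propto\nu h$, and rates
\[
\tl_k=\lambda_ke^{\eta_k},\qquad \tm_{k+1}=\mu_{k+1}e^{-\eta_k}\quad(1\le k<N),\qquad \tm_1=\tl_N=0 .
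\]
The definition and the eigenvalue equation give
\begin{equation}\label{eq:inv}
\tl_k\tm_{k+1}=\lambda_k\mu_{k+1},\qquad \tl_k+\tm_k=q_k+\gamma .
\end{equation}
Write $u(k,T)=\bP_k(\tau_0>T)$. Since $d\tP/d\bP=e^{-\gamma T}h(X_T)/h(X_0)$ on $\mathcal F_T=\sigma(X_t:t\le T)$,
\begin{equation}\label{eq:RN}
u(k,T)=e^{\gamma T}h(k)\,\tE_k\big[1/h(X_T)\big],\qquad
\frac{d\bP^{(T)}}{d\tP}\Big|_{\mathcal F_T}=\frac{1/h(X_T)}{\tE_{x_0}[1/h(X_T)]} .
\end{equation}
These facts are standard; see \cite[Section 4 and Appendix A]{LGK}.

\section{Conditional likelihoods, estimators, and identifiability}\label{sec:lik}
Let $N_k^+$ and $N_k^-$ count the births and deaths from state $k$, and let $T_k$ be the time spent there. The unconditional log-likelihood is
\[
\ell_T(\theta)=\sum_k\big(N_k^+\log\lambda_k+N_k^-\log\mu_k-T_kq_k\big).
\]
We consider three corrections for survival:
\begin{equation}\label{eq:crit}
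\ell^{\,c}_T=\ell_T-\log u(x_0,T),\qquad
L_T=\ell_T-T\gamma,\qquad
\tell_T=L_T+\log\frac{h(X_T)}{h(x_0)} .
\end{equation}
The first is the exact log-likelihood of $\bP^{(T)}_\theta$. By \eqref{eq:inv}, the third is the $Q$-process log-likelihood used in \cite{LGK}. The second is the cheapest. Because $\partial\gamma=\nu^\top(\partial Q^+)h/\nu^\top h$, its score involves no derivative of an eigenvector. Avoiding those derivatives was the purpose of the quasi-likelihood estimator in \cite{LGK}, and $L_T$ does so with no loss of efficiency.

Throughout, $\ell^*_T$ is any one of the three criteria, $\hat\theta$ is any maximiser of $\ell_T^*$ over a set $\Theta$, and $\hat J=-\nabla^2L_T(\hat\theta)$. The Fisher information per unit time is
\[
\cI(\theta)=\sum_{k<N}\tp(k)\tl_k(\nabla\log\tl_k)^{\otimes2}+\sum_{k\ge2}\tp(k)\tm_k(\nabla\log\tm_k)^{\otimes2}.
\]

\begin{definition}
If there is $\kappa>0$ with $\lambda_k=\kappa(\mu_k-\mu_N)$ for all $1\le k<N$, we call $\theta^\dagger=(\beta/\kappa,\kappa\mu)$ the \emph{twin} of $\theta$. Otherwise $\theta$ has no twin.
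\end{definition}

Twins can occur, for instance when $r=1+f_1+\dots+f_K$ on $\{1,\dots,N\}$ and all $\beta_i$ are equal. They never occur if $r(k)\le r(N)$ for some $1\le k<N$.

\begin{proposition}[Identifiability]\label{prop:id}
Suppose that $f_1,\dots,f_K$ are linearly independent. Distinct parameters in $\mathcal A_N$ have the same $Q$-process if and only if they are twins. The matrix $\cI(\theta)$ is singular if and only if $\theta$ is its own twin.
\end{proposition}

\section{Asymptotic properties}\label{sec:asym}
We call $\hat\theta$ \emph{efficient} if the family $(\bP_\theta^{(T)})$ is locally asymptotically normal at $\theta_0$ with information $T\cI(\theta_0)$, and the standardised error of $\hat\theta$ equals the central sequence up to $o_P(1)$.

\begin{theorem}[Fixed population size]\label{thm:fixed}
Fix $N$ and $x_0$. Let $\theta_0$ be an interior point of $\Theta\subset\mathcal A_N$, where $\Theta=\mathcal A_N$ is allowed. For the criterion $L_T$ only, assume that $\mu$ is bounded on $\Theta$. Suppose that the $f_i$ are linearly independent and that $\theta_0$ has no twin in $\overline\Theta$. Then, under $\bP^{(T)}_{\theta_0}$ and also under $\tP_{\theta_0}$, a maximiser exists with probability tending to one, and
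\[
\sqrt T(\hat\theta-\theta_0)\convd\cN\big(0,\cI(\theta_0)^{-1}\big).
\]
The estimator is efficient.

Conversely, $\cI(\theta_0)$ is singular if the $f_i$ are dependent or $\theta_0^\dagger=\theta_0$. If $\theta_0$ has a twin different from itself, no estimator is consistent at both.
\end{theorem}

By Proposition~\ref{prop:id}, the hypotheses hold for a small ball $\Theta$ whenever $\cI(\theta_0)$ is non-singular. The proof shows that $\tell_T$ is strictly concave on such a ball with probability tending to one, so a root of the score is the maximiser. Theorem~\ref{thm:fixed} therefore contains \cite[Theorem 6.5]{LGK}. For the SIS model with $N>K$ it applies at every parameter.

We now state the main result. Limits are taken along an arbitrary sequence with $N\to\infty$ and $T\to\infty$; no upper bound on $T$ is imposed. The parameter $\theta_0$ may vary along the sequence, so the conclusions are locally uniform. For positive definite $J$, we write $J^{1/2}$ for the upper triangular Cholesky factor, so that $J=(J^{1/2})^\top J^{1/2}$.

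\begin{theorem}[Growing population size]\label{thm:main}
In the simplicial SIS model, let $\Theta\subset\mathcal A$ be compact and convex. Suppose that $\theta_0$ converges to an interior point of $\Theta$, and that this limit and $x_0$ are as in one of the regimes {\rm(S)}, {\rm(E)}, {\rm(G)}, with $z_*$ and $\alpha$ evaluated at $\theta_0$. In regime {\rm(G)}, suppose also that every point of $\Theta$ is invasive. Then the following hold under $\bP^{(T)}_{\theta_0}$.
\begin{enumerate}
\item[\rm(a)] $\hat b_i-b_{i,0}=O_P(n_i^{-1/2})$ for each $i$.
\item[\rm(b)] If $n_K\to\infty$, then $\hat\theta-\theta_0\to0$ in probability and
\[
\hat J^{1/2}(\hat\theta-\theta_0)\convd\cN(0,\Id).
\]
In regimes {\rm(S)} and {\rm(E)}, $\hat J$ may be replaced by $T\cI(\theta_0)$, and $\hat\theta$ is efficient.
\item[\rm(c)] If $n_i$ stays bounded, then for every small $t>0$ there are parameters $\theta_1$, in the same regime with the same $x_0$, such that $|\theta_1-\theta_0|\le Ct$, $b_{i,1}\ge b_{i,0}+t$, and $\bP^{(T)}_{\theta_0}$ is contiguous to $\bP^{(T)}_{\theta_1}$. Hence no estimator of $b_i$ is consistent under both.
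\end{enumerate}
\end{theorem}

In regimes (S) and (E), the set $\Theta$ may cross phase boundaries, so the phase need not be known. In regime (E) the limit is explicit.

\begin{corollary}[The endemic limit]\label{cor:ridge}
In regime {\rm(E)}, with $\theta_0$ fixed and $T/N^{K-2}\to\infty$, jointly in $i$,
\[
\sqrt{\frac T{N^{K-2}}}\,(\hat b_i-b_{i,0})\convd i!\binom{K-1}{i-1}(-z_*)^{K-i}Z,\qquad
Z\sim\cN\Big(0,\frac{\mu_0|R'(z_*)|^{K-1}}{(K-1)!\,z_*(1-z_*)^2}\Big).
\]
Moreover, $\sqrt{NT}(\hat\mu-\mu_0)\convd\cN(0,\mu_0/z_*)$, independently of $Z$.
\end{corollary}

\begin{example}
For $K=2$ the corollary needs no relation between $N$ and $T$. The errors in $b_1$ and $b_2$ are of order $T^{-1/2}$, although the number of observed events is of order $NT$. They concentrate on the line $\hat b_1-b_{1,0}=-\frac12z_*(\hat b_2-b_{2,0})$. This is the large-population form of the ridge seen in the simulations of \cite{LGK}.\qed
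\end{example}

\subsection{Testing for a higher-order mechanism}
For $i\ge2$, consider $H_0:b_i=0$ against $H_1:b_i>0$. As in \cite{LGK}, we reject for large values of the Wald statistic $Z_i=\hat b_i/\{(\hat J^{-1})_{ii}\}^{1/2}$.

\begin{corollary}[Detection]\label{cor:test}
In the setting of Theorem~\ref{thm:main}, let $n_K\to\infty$. Then $Z_i\convd\cN(0,1)$ under $H_0$, and $Z_i\to\infty$ in probability if $b_{i,0}\sqrt{n_i}\to\infty$. If instead $n_i$ stays bounded and $b_{i,0}=0$, no test between $\theta_0$ and the alternative $\theta_1$ of part {\rm(c)} has both error probabilities tending to zero.
\end{corollary}

\section{Discussion}\label{sec:disc}
Whether birth mechanisms can be separated depends strongly on which part of an outbreak is observed. With three mechanisms, the horizon must be much larger than $N^4$ for a subcritical outbreak and much larger than $N$ for an endemic one. For an outbreak followed from its first cases, slightly more than $\frac4{5\alpha}\log N$ is enough. In each regime the conditional MLE, with its usual confidence sets, works as soon as any method can.

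Theorem~\ref{thm:main} does not cover the null set of parameters that are neither subcritical nor endemic. Nor does it cover all initial states; a bistable outbreak started from a few cases is one omission. In regime (G) the maximisation is restricted to invasive parameters. As in \cite{LGK}, observation is continuous and the hypergraph is complete.

\appendix
\section{Properties of the survival-conditioned and \texorpdfstring{$Q$}{Q}-process laws}
Constants $c,C>0$ may change from line to line. They do not depend on $T$, on the state, or on the parameter within the compact set under consideration. In the SIS model they do not depend on $N$, which is taken large. We pass to subsequences freely.

\subsection{General facts}
\begin{proof}[Proof of Proposition~\ref{prop:id}]
The matrix $Q^++q_N\Id$ is diagonally conjugate to the symmetric tridiagonal matrix with entries $q_N-q_k$ and $(\lambda_k\mu_{k+1})^{1/2}$. The Doob transform is unchanged by this shift and conjugation. So the tilted rates are smooth functions of the numbers $\lambda_k\mu_{k+1}$ and $q_k-q_N$. By \eqref{eq:inv}, these numbers are in turn smooth functions of the tilted rates.

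By linear independence, $\theta'$ has the same products as $\theta$ exactly when $\theta'=(\beta/\kappa,\kappa\mu)$ for some $\kappa>0$. Along this curve, $q_k-q_N$ changes by
\[
(\kappa-1)\big(\mu_k-\mu_N-\lambda_k/\kappa\big).
\]
This proves the first claim. A null vector of $\cI$ is a direction in which all tilted rates have derivative zero. The products have derivative zero only along the tangent of the curve at $\kappa=1$. The differences then have derivative zero exactly when $\lambda_k=\mu_k-\mu_N$ for all $k$.
\end{proof}

Define
\[
w_k=\prod_{j=1}^{k-1}\frac{\mu_j}{\lambda_j},\qquad s(k)=\sum_{j=1}^kw_j,\qquad m(k)=\frac1{\mu_kw_k}.
\]
These give the scale function $s$ and the speed measure $m$. The Green matrix $G=(-Q^+)^{-1}$ is $G(j,k)=s(j\wedge k)m(k)$. Put $d(x,y)=x\log(x/y)-x+y$, with $d(0,y)=y$. Part (iv) of the next lemma is the easy half of the Donsker--Varadhan principle \cite{DV}.

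\begin{lemma}\label{lem:basic}
Let $1\le j\le k\le N$.
\begin{enumerate}
\item[\rm(i)] Both $u(k,T)$ and $\gamma$ increase with the birth rates and decrease with the death rates. Also $-\log u(k,T)\le\mu_1T$ and $-\gamma\le\mu_1$.
\item[\rm(ii)] Both $u(k,T)/u(j,T)$ and $h(k)/h(j)$ lie in $[1,s(k)/s(j)]$.
\item[\rm(iii)] $-\log u(k,T)\le T/G(j,j)$ and $-\gamma\le1/G(j,j)$.
\item[\rm(iv)] Take an irreducible birth-death chain on $\{1,\dots,N\}$ with rates $\lambda'_k,\mu'_k$, where $\mu_1'=\lambda_N'=0$, and invariant law $\pi'$. Put $\cE(k)=d(\lambda'_k,\lambda_k)+d(\mu_k',\mu_k)$. Then
\[
-\log u(k,T)\le\bE'_k\int_0^T\cE(X_t)\,dt,\qquad-\gamma\le\pi'(\cE).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:RN}, the claims on $h$ and $\gamma$ follow from those on $u$ as $T\to\infty$. Monotone coupling gives monotonicity in the rates and in the starting state. The extinction intensity never exceeds $\mu_1$. From $j$, the chain reaches $k$ before $0$ with probability $s(j)/s(k)$, which completes (ii). From $k$, it visits $j$ before $0$, and its total time at $j$ is exponential with mean $G(j,j)$. This gives (iii). For (iv), write $u(k,T)=\bE'_k\exp(\ell_T-\ell'_T)$, where $\ell'_T$ is the log-likelihood of the primed chain, and apply Jensen's inequality.
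\end{proof}

\subsection{Subcritical parameters}
Here derivatives are taken in the coordinates
\begin{equation}\label{eq:aS}
a=(b_1,\ b_2/N,\ \dots,\ b_K/N^{K-1},\ \mu),\qquad\text{so that}\quad\lambda_k=\Big(1-\frac kN\Big)\sum_{i\le K}a_i\binom ki .
\end{equation}

\begin{lemma}\label{lem:sub}
Normalise $h(1)=1$. Uniformly on a compact set of subcritical parameters:
\begin{enumerate}
\item[\rm(i)] $0\le\tl_k-\lambda_k\le C$, $\ 0\le\mu_k-\tm_k\le C$, and $0\le\eta_k\le C/k$. In particular $1\le h(k)\le Ck^C$.
\item[\rm(ii)] If $p\ge1$ and $|g(k)|\le k^p$, then $|\tp(g)|\le C_p$ and $|\tE_kg(X_t)-\tp(g)|\le C_pk^pe^{-c_pt}$.
\item[\rm(iii)] The derivatives of orders one to three of $\gamma$ are bounded. Those of $\log h(k)$, $\log\tl_k$, $\log\tm_{k+1}$ and $\log\tp(k)$ are bounded by $Ck^C$.
\item[\rm(iv)] As $N\to\infty$, $\gamma\to b_1-\mu$, $\ \tl_k\to b_1(k+1)$ and $\tm_k\to\mu(k-1)$ for each $k$.
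\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bounds hold because $h$ increases. We have $\lambda_k\le\varrho\mu k$ for some $\varrho<1$. By \eqref{eq:inv}, the numbers $d_k=\mu_k-\tm_k$ satisfy
\[
d_N=-\gamma\le\mu,\qquad d_k=-\gamma+\tl_k-\lambda_k=-\gamma+\frac{\lambda_kd_{k+1}}{\mu(k+1)-d_{k+1}} .
\]
Take $\varrho'\in(\varrho,1)$ and $H=1/(1-\varrho')$. Choose $k_0$ with $\varrho k\le\varrho'(k+1-H)$ for $k\ge k_0$. Backward induction gives $d_k\le\mu H$ for $k\ge k_0$, and $d_k\le\mu k_0$ for smaller $k$. This proves the first two bounds. Since $\lambda_k\ge c$ for $k<N$, we get $e^{\eta_k}=\tl_k/\lambda_k\le C$, so $\tm_{k+1}\ge ck$. Hence $e^{\eta_k}=1+d_{k+1}/\tm_{k+1}\le1+C/k$.

(ii) By (i), $V(k)=k^p$ satisfies $\tL V\le-cV+C$. On each bounded set of states, $\tP_k(X_1=1)$ is bounded below. Harris' theorem \cite{HM} says that such a drift condition, with a minorisation on a large enough sublevel set of $V$, gives geometric convergence in the $V$-weighted norm, with constants depending only on these data.

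(iii) The eigenvalue equation reads
\[
\lambda_k(e^{\eta_k}-1)+\mu_k(e^{-\eta_{k-1}}-1)=\gamma,\qquad e^{-\eta_0}:=0 .
\]
A derivative $\partial^j$ of order $j$ gives $\tL(\partial^j\log h)=\partial^j\gamma-F_j$. Here $F_j(k)$ is a polynomial in the rates, their derivatives, $e^{\eta_k}$, $e^{-\eta_{k-1}}$, and derivatives of $\eta$ of order less than $j$. Therefore
\[
\partial^j\gamma=\tp(F_j),\qquad \partial^j\log h(k)=\int_0^\infty\big\{\tE_kF_j(X_t)-\tE_1F_j(X_t)\big\}\,dt .
\]
Induction on $j$ and (ii) give the bounds for $\gamma$ and $h$. The others follow from $|\partial\lambda_k|\le Ck^{K-1}\lambda_k$, the formula $\tp(k)\propto\prod_{j<k}\tl_j/\tm_{j+1}$, and the moment bounds in (ii).

(iv) A subsequential limit of $(\gamma,h)$ solves the eigenvalue equation for the rates $b_1k$ and $\mu k$, with $h$ positive and of polynomial growth. The sequence $(b_1/\mu)^k$ is a left eigenvector for these rates, with eigenvalue $b_1-\mu$. Pairing it with $h$ gives $\gamma=b_1-\mu$. The recursion from $h(0)=0$ and $h(1)=1$ then gives $h(k)=k$.
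\end{proof}

\subsection{Endemic parameters}
Let $\Phi(z)=\int_0^z\log R$. Comparing sums with integrals gives, uniformly on compact subsets of $\mathcal A$,
\begin{equation}\label{eq:LD}
\log w_k=-N\Phi(k/N)+O(\log N),\qquad\log G(k,k)=ND(k/N)+O(\log N).
\end{equation}
At an endemic parameter $D(z_*)>0$. So there is a small interval $I=[z_-,z_+]$, centred at $z_*$, such that
\begin{equation}\label{eq:I}
\max_IR'<0,\qquad\min_I\Phi>\min_{[0,z_-]}\Phi,\qquad\sup_{[0,1]\setminus I}D<\max_ID .
\end{equation}
These strict inequalities persist, with the same $I$, on a small closed ball $U$ around the parameter. Put $W=\{k:k/N\in I\}$, $l=\min W$, and
\[
\chi(k)=\frac{s(k\wedge l)}{s(l)},\qquad\varpi(k)=\frac{m(k)\mathbf 1_W(k)}{m(W)} .
\]

\begin{lemma}\label{lem:generic}
The subcritical, endemic and invasive sets are open. Almost every point of $\mathcal A$ is subcritical or endemic.
\end{lemma}

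\begin{proof}
Under \eqref{eq:I}, $D-\Phi$ is constant on $I$ and $\Phi$ is strictly concave there. So all of $U$ is endemic. Openness of the other two sets is then clear.

For fixed $b$, only finitely many $\mu$ make $\max R=1$ or give $R-1$ a multiple zero. It remains to show that, where $\max R>1$, the maximiser of $D$ is unique almost everywhere. The function $\max D=\max_{z'\le z}\int_{z'}^z\log R$ is locally Lipschitz in $\theta$, hence differentiable almost everywhere. At a point of differentiability, all maximising intervals $[z',z]$ give the same derivatives in $b_1$ and $b_2$. They thus have the same mass and first moment for the measure $dz/P_b(z)$, and so they coincide.
\end{proof}

Sharper spectral asymptotics, for one endemic equilibrium, are in \cite{CCM,HYZ}. We need bounds that allow several equilibria and include derivatives in the parameter.

\begin{lemma}\label{lem:end}
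The eigenvector $h$ can be normalised so that, uniformly on $U$:
\begin{enumerate}
\item[\rm(i)] $\gamma$, $\log(h/\chi)$, and their first two derivatives in $\theta$ are $O(e^{-cN})$;
\item[\rm(ii)] $\tp=\varpi+O(e^{-cN})$;
\item[\rm(iii)] $u(k,T)=e^{\gamma T}\{1+O(e^{-cN})\}$ for all $k\in W$ and $T\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:LD} and \eqref{eq:I}, $w_k/s(l)=O(e^{-cN})$ on $W$. So $\Gamma=s(l)m(W)$ satisfies $\log\Gamma=N\max D+O(\log N)$. Write
\[
\hat G(j,k):=\frac{G(j,k)\chi(k)}{\Gamma\chi(j)}=\varpi(k)+\Delta(j,k).
\]
For $k\notin W$ we have $\Delta(j,k)=\hat G(j,k)\le G(k,k)/\Gamma=O(e^{-cN})$. For $k\in W$, the entry $\Delta(j,k)$ vanishes if $j\le l$, and otherwise equals $\varpi(k)\{s(j\wedge k)-s(l)\}/s(l)$. Hence $\|\Delta\|=O(e^{-cN})$ as an operator on $\ell^\infty$.

Now let $\theta$ be complex and within $N^{-2}$ of a point of $U$. Relative to that point, each rate is multiplied by $1+O(N^{-2})$. Each sum of $w_k$'s or of $m(k)$'s is therefore multiplied by $1+O(N^{-1})$. The nonzero entries of $\Delta$ and $\varpi$ are products of such sums and their inverses. So the bound on $\Delta$ persists, and $\mathbf 1\varpi^\top$ remains a rank-one projection of norm at most $2$.

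It follows that the Riesz projection $\Pi$ of $\hat G$ for the circle of radius $1/2$ around $1$ is analytic in $\theta$ and equals $\mathbf 1\varpi^\top+O(e^{-cN})$. It has rank one, the enclosed eigenvalue is $1+O(e^{-cN})$, and the remaining spectrum is near $0$. For real $\theta$ the enclosed eigenvalue is thus the Perron root $-1/(\Gamma\gamma)$. We may take $h=\chi\cdot\Pi\mathbf 1$, and $\tp(k)=\Pi(k,k)$. This gives (ii). Cauchy's estimates, which cost only powers of $N$, give (i).

For (iii), \eqref{eq:RN} gives $u(k,T)\ge e^{\gamma T}h(k)/\max h$, which is the lower bound. From $\nu^\top=-\gamma\nu^\top G$ we get $\nu(k)\le-\gamma G(k,k)$, so $\nu(W)=1-O(e^{-cN})$. By Lemma~\ref{lem:basic}(ii), $u(\cdot,T)$ varies on $W$ by a factor $1+O(e^{-cN})$. The upper bound now follows from $\sum_k\nu(k)u(k,T)=e^{\gamma T}$.
\end{proof}

Put $y_k=(k-Nz_*)/\sqrt N$ and let $Y\sim\cN(0,1/|R'(z_*)|)$. For functions $g_N$ of the state and a continuous $g$, write $g_N\rightsquigarrow g$ if $|g_N(k)|\le C(1+|y_k|)^C$ and $g_N(k)-g(y_k)\to0$ uniformly for bounded $y_k$. Outside $W$ we have $|y_k|\ge c\sqrt N$, so any bound of the form $N^C$ suffices there.

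\begin{lemma}\label{lem:erg}
In regime {\rm(E)}, under $\tP_{\theta_0}$, the variables $y_{X_T}$ are tight. If $g_N\rightsquigarrow g$, then $\tp(g_N)\to\bE g(Y)$ and, in probability,
\[
\frac1T\int_0^Tg_N(X_t)\,dt\to\bE g(Y),\qquad\frac1{NT}\sum_kN_k^\pm g_N(k)\to\mu z_*\bE g(Y).
\]
Over bounded time intervals the integral of $|g_N(X_t)|$ is $O_P(1)$.
\end{lemma}

\begin{proof}
On $W$ we have $\varpi(k+1)/\varpi(k)=R(k/N)+O(1/N)$. Since $R'<0$ on $I$, this gives $\varpi(k)\le CN^{-1/2}e^{-cy_k^2}$ and convergence of the law of $y_k$ to that of $Y$, with all moments. By Lemma~\ref{lem:end}(ii), the convergence also holds under $\tp$.

By Lemma~\ref{lem:end}(i), the drift and variance of $y_{X_t}$ converge locally uniformly to $\mu z_*R'(z_*)y$ and $2\mu z_*$, while its jumps vanish. From convergent initial laws it therefore converges to an ergodic Ornstein--Uhlenbeck process whose invariant law is that of $Y$ \cite[Chapter 7, Theorem 4.1]{EK}.

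Start first from $\tp$, and put $\bar g=g_N-\bE g(Y)$. Cutting $[0,T]$ into blocks of length $t_0$ gives
\[
\tE\Big|\frac1T\int_0^T\bar g(X_t)\,dt\Big|\le\tE\Big|\frac1{t_0}\int_0^{t_0}\bar g(X_t)\,dt\Big|+\frac{Ct_0}T .
\]
Let $N,T\to\infty$, using uniform integrability, and then let $t_0\to\infty$. The right side tends to zero.

Next run the chain from $x_0$ independently of a stationary copy. Two independent Ornstein--Uhlenbeck processes almost surely change order, and the two chains cannot change order without meeting. So the meeting time is tight, as is the supremum of $|y|$ along both paths before it. Merging the chains at that time proves the claims on $y_{X_T}$ and on integrals. Finally, $\sum_kN_k^\pm g_N(k)$ differs from its compensator by a martingale with bracket $O_P(NT)$, and $\tl_k/N,\tm_k/N\rightsquigarrow\mu z_*$.
\end{proof}

\section{Proofs of the asymptotic theorems}
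Under $\tP_{\theta_0}$, let $M^\pm$ be the compensated birth and death counts. Then
\begin{equation}\label{eq:score}
\nabla\tell_T(\theta_0)=\int_0^T\nabla\log\tl_{X_{t-}}\,dM_t^++\int_0^T\nabla\log\tm_{X_{t-}}\,dM_t^- .
\end{equation}
We use the martingale central limit theorem in the following form: if the predictable brackets converge in probability to a constant matrix and the Lindeberg condition holds, the terminal values are asymptotically normal \cite[Section II.5]{ABGK}. Since the rates are linear in $\theta$, we also have, in any direction $v$,
\begin{equation}\label{eq:hess}
-\partial_v^2\ell_T(\theta)=\sum_kN_k^+\Big(\frac{\partial_v\lambda_k}{\lambda_k}\Big)^2+\sum_kN_k^-\Big(\frac{\partial_v\mu}{\mu}\Big)^2 .
\end{equation}

\subsection{The local expansion}
Let $a$ be linear coordinates for $\theta$, possibly depending on $N$, and put $\delta=a(\theta)-a(\theta_0)$. Let $U\subset\Theta$ be a small closed ball around the limit of $\theta_0$. With derivatives in $a$, we shall verify the following for some positive definite $\Sigma$ with $\cI(\theta_0)\to\Sigma$:
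\begin{enumerate}
\item[(L1)] $Z_T:=T^{-1/2}\nabla L_T(\theta_0)\convd\cN(0,\Sigma)$;
\item[(L2)] $T^{-1}\nabla^2L_T(\theta)=-\Sigma+o_P(1)$;
\item[(L3)] $(\ell_T^*-L_T)(\theta)-(\ell^*_T-L_T)(\theta_0)=o_P(1)$.
\end{enumerate}
The last two are to hold uniformly over $\theta\in U$ with $|\delta|\le\varepsilon$, for every sequence $\varepsilon\to0$. On these sets, Taylor's formula gives
\begin{equation}\label{eq:LAN}
\ell_T^*(\theta)-\ell^*_T(\theta_0)=\sqrt T\,\delta^\top Z_T-\tfrac12T\delta^\top\Sigma\delta+o_P(1+T|\delta|^2).
\end{equation}
Suppose that $\delta=O(T^{-1/2})$ implies $\theta-\theta_0\to0$. For $\ell_T^{\,c}$, \eqref{eq:LAN} is then local asymptotic normality. Suppose also that $\hat\theta\in U$ with probability tending to one and $\hat\delta=o_P(1)$. Comparing \eqref{eq:LAN} at $\hat\delta$ and at $T^{-1/2}\Sigma^{-1}Z_T$ gives
\begin{equation}\label{eq:lin}
\sqrt T\,\hat\delta=\Sigma^{-1}Z_T+o_P(1),
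\end{equation}
which proves normality and efficiency.

By (L2), $\hat J=(1+o_P(1))J$ as quadratic forms, where $J=T\cI(\theta_0)$. The matrix $\hat J^{1/2}(J^{1/2})^{-1}$ is then asymptotically orthogonal. It is triangular with positive diagonal, so it tends to $\Id$. This justifies studentisation.

For Theorem~\ref{thm:main}(c), it suffices to show that $\Lambda=\ell_T^{\,c}(\theta_1)-\ell_T^{\,c}(\theta_0)$ is $O_P(1)$. Indeed, for every event $A$ and every $H$,
\[
\bP^{(T)}_{\theta_0}(A)\le\bP^{(T)}_{\theta_0}(\Lambda<-H)+e^H\,\bP^{(T)}_{\theta_1}(A).
\]

\begin{lemma}\label{lem:local}
Conditions {\rm(L1)--(L3)} hold, under both laws, in the setting of Theorem~\ref{thm:fixed} with $a=\theta$, and in regime {\rm(S)} with the coordinates \eqref{eq:aS}. In both cases $d\bP^{(T)}_{\theta_0}/d\tP_{\theta_0}\le C$.
\end{lemma}

\begin{proof}
For fixed $N$, the bounds of Lemma~\ref{lem:sub}(i)--(iii) hold on $U$ by finiteness, and $\Sigma=\cI(\theta_0)$ is positive definite by Proposition~\ref{prop:id}.

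In regime (S), take a subsequence along which $\nabla\gamma$ and the gradient of each tilted rate converge. By Lemma~\ref{lem:sub}, $\cI(\theta_0)$ has a limit $\Sigma$, and each $\tp(k)$ has a positive limit. If $v^\top\Sigma v=0$, then $\partial_v\tl_k\to0$ and $\partial_v\tm_k\to0$ for every $k$. Differentiating the first identity in \eqref{eq:inv} gives
\[
\mu\sum_{i\le K}v_i\binom ki+v_{K+1}b_1k=0\qquad(k\ge1).
\]
So $v_2=\dots=v_K=0$ and $\mu v_1+b_1v_{K+1}=0$. The second identity shows that $(v_1+v_{K+1})k$ does not depend on $k$. As $b_1\ne\mu$, we get $v=0$.

The rest of the proof is common to both cases. Work first under $\tP_{\theta_0}$. By Lemma~\ref{lem:sub}(ii), time averages of polynomially bounded functions differ from their $\tp$-means by $O(T^{-1/2})$ in $L^2$. The bracket of \eqref{eq:score} is therefore $T\Sigma+o_P(T)$. The sum of the fourth powers of its jumps has mean $O(T)$, so the central limit theorem applies. The matrix $-\nabla^2\tell_T(\theta_0)$ is this bracket plus a martingale of variance $O(T)$. Third derivatives are $O_P(T)$ uniformly on $U$. The derivatives of $\tell_T-L_T$ are $O_P(1)$, because $X_T$ is tight. Finally, by \eqref{eq:RN},
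\[
\ell^{\,c}_T-L_T=-\log h(x_0)-\log\tp(1/h)+O(e^{-cT}).
\]
Here $\tp(1/h)\ge1/\tp(h)\ge c$, and the main term is Lipschitz in $a$ by Lemma~\ref{lem:sub}(iii). This proves (L1)--(L3) under $\tP_{\theta_0}$.

The density in \eqref{eq:RN} is bounded, so $o_P$ and $O_P$ statements pass to $\bP^{(T)}_{\theta_0}$. Its conditional expectation given $\mathcal F_{T-\sqrt T}$ tends to $1$ in $L^1$, by Lemma~\ref{lem:sub}(ii). The last $\sqrt T$ units of time contribute $O_P(T^{1/4})$ to \eqref{eq:score}. So (L1) passes to $\bP_{\theta_0}^{(T)}$ as well.
\end{proof}

\subsection{Fixed population size}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We show that the set $\{\theta\in\Theta:\ell^*_T(\theta)\ge\ell^*_T(\theta_0)\}$ shrinks to $\theta_0$ in probability. Existence of a maximiser and \eqref{eq:lin} then follow.

Let $\zeta=(\zeta_e)$ list the $2N-2$ positive tilted rates, with true value $\zeta^0$. By ergodicity,
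\[
T^{-1}\tell_T(\theta)=\sum_e\big\{(p_e\zeta_e^0+o_P(1))\log\zeta_e-(p_e+o_P(1))\zeta_e\big\},
\]
where $p_e>0$ and the errors do not depend on $\theta$. We claim that, on all of $\Theta$ and for $T\ge1$,
\begin{equation}\label{eq:env}
\ell_T^*-\tell_T\le C\sum_e(1+\zeta_e+|\log\zeta_e|).
\end{equation}
For $L_T$, the left side is at most $\sum_k\log(\mu_{k+1}/\tm_{k+1})$, and $\mu$ is bounded. For $\ell^{\,c}_T$, \eqref{eq:RN} bounds it by $-\log\tP_{x_0,\theta}(X_T=j)$, where $j$ is the observed endpoint. Moving directly to $j$ in the last unit of time shows that this probability is at least $e^{-\sum\zeta_e}\prod_e\min(1,\zeta_e)/N!$. This proves \eqref{eq:env}.

The right side of \eqref{eq:env} is at most $C(1+\mathcal K)$, where $\mathcal K=\sum_ep_e\,d(\zeta_e^0,\zeta_e)$. On the set in question, we thus have $\mathcal K\le o_P(1)(1+\mathcal K)$. Hence $\zeta\to\zeta^0$ uniformly on it.

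It remains to check that $\zeta(\theta)\to\zeta^0$, with $\theta\in\Theta$, forces $\theta\to\theta_0$. Put $\kappa=\mu/\mu_0$ and $g_k=\mu_0(r(k)-r(N))$. By \eqref{eq:inv} and linear independence, $\kappa\beta\to\beta_0$ and
\[
(1+o(1))\lambda_k(\theta_0)/\kappa+\kappa g_k\to\lambda_k(\theta_0)+g_k\qquad(1\le k<N).
\]
This excludes $\kappa\to0$. If $\kappa\to\infty$, then $g_k=0$ and the left side tends to $0$, which is also impossible. Every subsequence therefore has a limit point in $\overline\Theta\cap\mathcal A_N$ with the same $Q$-process as $\theta_0$. By Proposition~\ref{prop:id}, that point is $\theta_0$.

For the converse, singularity is clear if the $f_i$ are dependent, and otherwise follows from Proposition~\ref{prop:id}. By \eqref{eq:RN}, the conditioned laws of twins have likelihood ratios bounded uniformly in $T$. No estimator can separate them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} in regime (S)}
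The difficulty is that Lemma~\ref{lem:sub} does not hold on all of $\Theta$. We use one-sided bounds instead. By Lemma~\ref{lem:basic}(ii), $\tell_T-L_T\le\log s(X_T)=O_P(1)$ uniformly on $\Theta$.

\emph{Step 1: $\hat\delta=o_P(1)$.} Let $\bar k$ be the stationary mean of the limit chain in Lemma~\ref{lem:sub}(iv). Its stationary birth and death fluxes both equal $\varphi=b_{1,0}(\bar k+1)=\mu_0(\bar k-1)$. Since $P_b^N(k/N)=b_1+O(k/N)$, uniformly on $\Theta$,
\[
T^{-1}\{\ell_T(\theta)-\ell_T(\theta_0)\}=\varphi\log\frac{b_1\mu}{b_{1,0}\mu_0}-\bar k(b_1+\mu-b_{1,0}-\mu_0)+o_P(1).
\]
We claim that $T^{-1}(\ell^*_T-\ell_T)\le(\mu-b_1)^++o_P(1)$ uniformly on $\Theta$. Given $\theta$, choose $\mu^\circ$ slightly above $\mu$. Choose a polynomial $P^\circ$, of any degree, with $0<P^\circ<\min(P_b,\mu)$ on $[0,1]$ and $P^\circ(0)$ close to $\min(b_1,\mu)$. This defines a subcritical model with smaller birth rates and larger death rates than all parameters near $\theta$. Lemma~\ref{lem:sub} holds for every $K$, so the extinction exponent of this model tends to $\mu^\circ-P^\circ(0)$. Lemma~\ref{lem:basic}(i) and compactness prove the claim. At $\theta_0$ it holds with equality.

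Up to a constant, $T^{-1}\ell_T^*$ is thus asymptotically bounded above by
\[
\varphi\log(b_1\mu)-\bar k(b_1+\mu)+(\mu-b_1)^+,
\]
with equality at the truth. On $\{\mu\ge b_1\}$ this function has the unique maximiser $(b_{1,0},\mu_0)$. If $b_1>\mu$, exchanging the two arguments strictly increases it. So $\hat b_1$ and $\hat\mu$ are consistent. The other coordinates of $\hat\delta$ are $O(1/N)$.

\emph{Step 2: $\hat\delta=O_P(T^{-1/2})$.} Fix $\epsilon\in(0,1)$ so small that $\theta'=\theta_0+\epsilon(\theta-\theta_0)$ lies in $U$ for all $\theta\in\Theta$. Apply Lemma~\ref{lem:basic}(iv) at $\theta$, taking the $Q$-process at $\theta'$ as the primed chain, and put $g(\theta)=\tp_{\theta'}(\cE)$. By Lemma~\ref{lem:sub}, $\cE(k)\le Ck$, the third derivatives of $g$ in $a$ are bounded on $\Theta$, and
\begin{equation}\label{eq:major}
\ell_T^*(\theta)\le\ell_T(\theta)+Tg(\theta)+O_P(1)\qquad\text{uniformly on }\Theta .
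\end{equation}
Under the stationary $Q$-process at $\theta'$, $g(\theta)$ is the mean of $\tell_1(\theta')-\ell_1(\theta)$, and the boundary term in \eqref{eq:crit} has mean zero. Hence
\[
g(\theta)+\gamma(\theta)=\sum_k\tp_{\theta'}(k)\Big\{d\big(\tl_k(\theta'),\tl_k(\theta)\big)+d\big(\tm_k(\theta'),\tm_k(\theta)\big)\Big\}.
\]
At $\theta_0$ this function and its gradient vanish, and its Hessian is $(1-\epsilon)^2\cI(\theta_0)$.

So at $\theta_0$ the function $\ell_T+Tg=L_T+T(g+\gamma)$ has value $\ell_T^*(\theta_0)+O_P(1)$, gradient $O_P(\sqrt T)$, and Hessian $-T\{1-(1-\epsilon)^2\}\Sigma+o_P(T)$. Its third derivatives are $O_P(T)$ on $\Theta$. By \eqref{eq:major},
\[
0\le O_P(1)+O_P(\sqrt T)|\hat\delta|-cT|\hat\delta|^2+O_P(T)|\hat\delta|^3 .
\]
Together with Step 1, this gives $\hat\delta=O_P(T^{-1/2})$.

\emph{Conclusion.} Part (a) follows from $\hat b_i-b_{i,0}=N^{i-1}\hat\delta_i$. If $n_K\to\infty$, then $\delta=O(T^{-1/2})$ implies $\theta-\theta_0\to0$, so \eqref{eq:lin} gives (b). For (c), obtain $\theta_1$ by adding $t$ to $b_i$. Then $|\delta|=tN^{1-i}=O(T^{-1/2})$, and \eqref{eq:LAN} gives $\Lambda=O_P(1)$.\qed

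\subsection{Proof of Theorem~\ref{thm:main} in regime (E)}
By \eqref{eq:RN} and Lemma~\ref{lem:end}, $d\bP_{\theta_0}^{(T)}/d\tP_{\theta_0}\ge1-O(e^{-cN})$ everywhere. The total variation distance between the laws therefore tends to zero, and we work under $\tP_{\theta_0}$. Define coordinates by
\begin{equation}\label{eq:aE}
P_b^N\Big(z_*+\frac y{\sqrt N}\Big)=\frac1{\sqrt N}\sum_{j=1}^Ka_jy^{j-1},\qquad a_{K+1}=\sqrt N\mu,
\end{equation}
where $z_*=z_*(\theta_0)$. Then $|\theta-\theta_0|\le CN^{(K-2)/2}|\delta|$. With coefficients evaluated at the limit of $\theta_0$, put
\begin{equation}\label{eq:Sigma}
A(y)=\frac{1-z_*}{\mu_0}\sum_{j\le K}\delta_jy^{j-1},\qquad B=\frac{\delta_{K+1}}{\mu_0},\qquad
\delta^\top\Sigma\delta=\mu_0z_*\{\bE A(Y)^2+B^2\}.
\end{equation}
The matrix $\Sigma$ is positive definite.

\emph{Step 1: the local conditions.} By Lemma~\ref{lem:end}, the derivatives of the tilt factors are $O(e^{-cN})$ on $W$, and $\nabla\eta_k=O(N^C)$ everywhere. So at $\theta_0$, in the direction $\delta$,
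\[
\sqrt N\,\partial_\delta\log\tl_k\rightsquigarrow A,\qquad\sqrt N\,\partial_\delta\log\tm_k\rightsquigarrow B .
\]
By Lemma~\ref{lem:erg}, $\cI(\theta_0)\to\Sigma$ and the bracket of \eqref{eq:score} is $T\Sigma+o_P(T)$. The compensator of the fourth powers of its jumps is $O_P(T/N)$. Since $x_0,X_T\in W$ with probability tending to one, Lemma~\ref{lem:end} gives (L1) and (L3). From \eqref{eq:hess} and Lemma~\ref{lem:erg}, for each fixed $H$,
\begin{equation}\label{eq:hessE}
T^{-1}\nabla^2\ell_T=-\Sigma+o_P(1)\quad\text{uniformly on }\{\theta\in\Theta:|\delta|\le H\}.
\end{equation}
As $\nabla^2\gamma=O(e^{-cN})$ on $U$, (L2) follows.

Rates at different points of $\Theta$ have bounded ratios. So \eqref{eq:hess} also gives, on all of $\Theta$,
\begin{equation}\label{eq:conc}
\ell_T(\theta)-\ell_T(\theta_0)\le|\nabla\ell_T(\theta_0)|\,|\delta|-cT|\delta|^2,\qquad\nabla\ell_T(\theta_0)=O_P(\sqrt T+Te^{-cN}).
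\end{equation}
It remains to control the correction $\mathcal R=\ell^*_T-\ell_T$ outside $U$. Note that $\mathcal R(\theta_0)\ge-o_P(1)$.

\emph{Step 2: $\hat\delta$ is bounded.} Fix $H$. For $\theta\in\Theta$ and $|y_k|\le H+1$ we have $|\log(\lambda_k/\mu_k)|\le C_H(1+|\delta|)/\sqrt N$. So $\log w_k$ varies by at most $C_H(1+|\delta|)$ over these states. Let $j\le k$ and $|y_j|,|y_k|\le H$. Then $s(j)$ contains at least $\sqrt N-1$ of these terms, and $s(k)-s(j)$ consists of at most $2H\sqrt N$ of them. Therefore
\begin{equation}\label{eq:harnack}
\log\{s(k)/s(j)\}\le C_H(1+|\delta|).
\end{equation}
By Lemma~\ref{lem:basic}(i)--(ii), $\mathcal R(\theta)\le CT+O_P(1)(1+|\delta|)$. With \eqref{eq:conc}, this gives $|\hat\delta|\le C$ with probability tending to one.

\emph{Step 3: $\hat\delta_2=o_P(1)$.} Let $\theta\in\Theta$ with $|\delta|\le C$. Apply Lemma~\ref{lem:basic}(iv) at $\theta$ with
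\[
\lambda'_k=\rho_k\tl_k(\theta_0),\qquad\mu'_{k+1}=\rho_k\tm_{k+1}(\theta_0),\qquad
\rho_k^2=\frac{\lambda_k(\theta)\mu_{k+1}(\theta)}{\lambda_k(\theta_0)\mu_{k+1}(\theta_0)} .
\]
This chain is reversible for $\tp=\tp_{\theta_0}$. Along any sequence on which $\delta$ converges,
\[
\sqrt N\log\frac{\lambda'_k}{\lambda_k(\theta)}\rightsquigarrow\frac{B-A}2,\qquad
\sqrt N\log\frac{\mu'_k}{\mu_k(\theta)}\rightsquigarrow\frac{A-B}2,\qquad
\cE\rightsquigarrow\frac{\mu_0z_*}4(A-B)^2 .
\]
The lemma gives $-\gamma(\theta)\le\tp(\cE)$ and $\sum_k\tp(k)\{-\log u(k,T)\}\le T\tp(\cE)$. The terms of this sum are nonnegative. Keep those with $|y_k|\le H$, compare $u(k,T)$ with $u(x_0,T)$ by \eqref{eq:harnack}, and let $H\to\infty$ after taking the limit. For all three criteria, uniformly in $|\delta|\le C$, we obtain
\[
T^{-1}\mathcal R(\theta)\le\tfrac14\mu_0z_*\,\bE\{A(Y)-B\}^2+o_P(1).
\]
By \eqref{eq:hessE} and \eqref{eq:conc}, $T^{-1}\{\ell_T(\theta)-\ell_T(\theta_0)\}=-\frac12\delta^\top\Sigma\delta+o_P(1)$. Adding the two gives
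\[
T^{-1}\{\ell^*_T(\theta)-\ell_T^*(\theta_0)\}\le-\tfrac14\mu_0z_*\,\bE\{A(Y)+B\}^2+o_P(1).
\]
At $\hat\theta$ the left side is nonnegative. So all coefficients of the polynomial $A+B$ tend to zero, and in particular $\hat\delta_2=o_P(1)$.

\emph{Step 4: the rate.} By Steps 2 and 3, $R_{\hat\theta}(z_*)\to1$ and $R'_{\hat\theta}(z_*)-R'_{\theta_0}(z_*)\to0$. Also $R''$ is bounded on $\Theta$. So for some fixed $\epsilon,c>0$, with probability tending to one, $R_{\hat\theta}\ge1+c$ on $[z_*-2\epsilon,z_*-\epsilon]$. By \eqref{eq:LD}, $G_{\hat\theta}(j,j)\ge e^{cN}$ at $j=\lfloor N(z_*-\epsilon)\rfloor\le x_0$. Lemma~\ref{lem:basic}(iii) and \eqref{eq:harnack} give $\mathcal R(\hat\theta)\le Te^{-cN}+O_P(1)$. Then \eqref{eq:conc} yields
\[
\hat\delta=O_P(T^{-1/2}+e^{-cN}).
\]

\emph{Conclusion.} If $n_K\to\infty$, then $\hat\theta-\theta_0\to0$, and \eqref{eq:lin} gives (a) and (b). Along subsequences on which $n_K$ is bounded, (a) holds because $\Theta$ is bounded.

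For (c), keep $\mu$ fixed and add $\pm Ct(z-z_*)^{K-1}$ to $P^N_{b}$. Every coefficient of $(z-z_*)^{K-1}$ is nonzero, so the sign and $C$ can be chosen to raise $b_i$ by at least $t$. For small $t$ the new parameter $\theta_1$ lies in $U$ and has equilibrium $z_*+O(1/N)$. Moreover $|\delta|=CtN^{(2-K)/2}=O(T^{-1/2})$, so \eqref{eq:LAN} gives $\Lambda=O_P(1)$.\qed

\subsection{Proof of Theorem~\ref{thm:main} in regime (G)}
Derivatives are now taken in $\theta$. Step 2 uses the known principle that early randomness shifts the mean-field solution in time \cite{BHKK}. We prove the version that we need.

\emph{Step 1: the survival correction.} Cover $\Theta$ by finitely many balls to which Lemma~\ref{lem:end} applies and on which $R\ge1+c$ on $[0,z_-]$. For $k\le l$ we then have $w_k\le Ce^{-ck}$ and $|\nabla w_k|\le Ckw_k$. For fixed $k$, $w_k\to(\mu/b_1)^{k-1}$. Hence, uniformly in $k\ge1$ and $\theta\in\Theta$,
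\begin{equation}\label{eq:hG}
h(k)=1-(\mu/b_1)^k+o(1),\qquad|\eta_k|+|\nabla\eta_k|\le Ce^{-ck},\qquad\nabla^2\gamma=O(e^{-cN}).
\end{equation}
Let $V(k)=e^{-c'k}$ with $c'$ small. For $k<l$ we have $\tL V\le(1-e^{-c'})(e^{c'}\mu_k-\lambda_k)V\le-cV$. For $k\ge l$, both $V$ and $\tL V$ are $O(e^{-cN})$. Thus
\begin{equation}\label{eq:lyap}
\tE V(X_t)\le e^{-ct}+Ce^{-cN}.
\end{equation}
In particular $X_T\to\infty$ in probability, uniformly in $\theta$. By \eqref{eq:RN}, the total variation distance between $\bP_{\theta_0}^{(T)}$ and $\tP_{\theta_0}$ tends to zero, and we work under the latter. Also, uniformly on $\Theta$,
\begin{equation}\label{eq:corrG}
\ell_T^*-L_T\quad\text{equals}\quad0\quad\text{or}\quad-\log\{1-(\mu/b_1)^{x_0}\}+o_P(1).
\end{equation}
Let $S$ be the martingale \eqref{eq:score} with the integrands $\nabla\log\lambda$ and $\nabla\log\mu$ in place of the tilted ones. By \eqref{eq:hG} and \eqref{eq:lyap},
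\begin{equation}\label{eq:scoreG}
\nabla L_T(\theta_0)=S_T+O_P(1+\sqrt Te^{-cN}).
\end{equation}

\emph{Step 2: the path.} Define the increasing bijection $F:(0,z_*)\to\mathbb R$ by $F'(z)=1/\{\mu z(R(z)-1)\}$ and $F(z)=\alpha^{-1}\log z+O(z)$ near $0$. Its inverse $\xi$ solves the mean-field equation. Put $\Psi_t=F(X_t/N)-t$, and let $\sigma_k$ be the hitting time of $k$.

Fix $t_1$ and $\epsilon\in(0,1)$. Starting at $\sigma_k$, stop when $|\Psi_t-\Psi_{\sigma_k}|>\epsilon$ or $t+\Psi_{\sigma_k}>t_1$. Until then,
\[
cke^{\alpha(t-\sigma_k)}\le X_t\le N\xi(t_1+1).
\]
We have $\tl_j-\tm_j=\mu j(R(j/N)-1)+O(1)$. So by Taylor's formula, the drift and bracket of $\Psi$ grow at rate $O(1/X_t)$, and their totals are $O(1/k)$. By Doob's inequality, the first stopping condition is triggered with probability $O(1/k)$.

For fixed $k$, $\sigma_k$ is tight, so $\Psi_{\sigma_k}=-\alpha^{-1}\log N+O_P(1)$. Put $k_0=\lfloor\sqrt M\rfloor$ and $\psi=\Psi_{\sigma_{k_0}}$. Applying the estimate for large fixed $k$, and then for $k_0$, gives
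\begin{equation}\label{eq:fluid}
\psi=-\alpha^{-1}\log N+O_P(1),\qquad
\sup_{\sigma_{k_0}\le t\le t_1-\psi}\Big|\frac{X_t}{N\xi(t+\psi)}-1\Big|=o_P(1).
\end{equation}
There are $O_P(k_0)$ jumps before $\sigma_{k_0}$, since each is upward with probability at least $\frac12+c$. We condition on $\mathcal F_{\sigma_{k_0}}$. By tightness, we may treat $\psi$ as deterministic, with $\psi+\alpha^{-1}\log N$ bounded.

\emph{Step 3: the information.} For $v\in\mathbb R^{K+1}$ put
\[
\|v\|^2=v_{K+1}^2+\sum_{i\le K}v_i^2\Big(\frac MN\Big)^{2i-2},\qquad
\iota_v(z)=\frac{z(1-z)P_v(z)^2}{P_b(z)}+\frac{zv_{K+1}^2}{\mu}.
\]
At a state $k\le CM$, the jumps of $v^\top S$ are $O(\|v\|)$, and its bracket grows at rate
\[
j_v(k)=N\iota_v(k/N)+O(\|v\|^2).
\]
The time before $\sigma_{k_0}$ thus contributes $O_P(k_0\|v\|^2)$ to the bracket, which will be negligible. We claim that there is a quadratic form $J$, depending on the path only through $\psi$, such that uniformly in $v$,
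\begin{equation}\label{eq:J}
\langle v^\top S\rangle_T=(1+o_P(1))J(v),\qquad J(v)\ge cM\|v\|^2,\qquad J(v)\ge TN^{-C}|v|^2 .
\end{equation}
Along a subsequence, $T-\alpha^{-1}\log N$ is bounded above or tends to infinity.

In the first case, take $J(v)=N\int_{-\infty}^{T+\psi}\iota_v(\xi(t))\,dt$. Here $\xi(T+\psi)\asymp M/N$ and $dt\asymp d\xi/\xi$. Equivalence of norms on polynomials of degree below $K$ gives $J(v)\asymp M\|v\|^2$. A relative error $o(1)$ in $z\le CM/N$ changes $\iota_v(z)$ by $o(z\|v\|^2)$. So \eqref{eq:fluid} and $T=O(\log M)$ prove \eqref{eq:J}.

In the second case, $M=N$. Let $t_1\to\infty$ so slowly that three things hold: the preceding approximation is valid up to time $t_2=t_1-\psi$ with error $o_P(N|v|^2)$; $T'=T-t_2\to\infty$; and $X_{t_2}=Nz_*-o_P(N)$ lies below $k_*=\lfloor Nz_*-\sqrt N\rfloor$ with probability tending to one. Take
\[
J(v)=N\int_{-\infty}^{t_1}\iota_v(\xi(t))\,dt+T'\,\tp(j_v).
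\]
In the coordinates \eqref{eq:aE}, the form $\tp(j_v)$ converges to \eqref{eq:Sigma}. So $J(v)\ge c(N+T'N^{2-K})|v|^2$, which gives both lower bounds.

Let $\sigma$ be the first visit to $k_*$ after $t_2$. On $[Nz_*/2,k_*]$ the drift of $X$ is at least $c(Nz_*-X)$. Optional stopping for $k_*-X$ shows that $X$ stays above $Nz_*/2$ on $[t_2,\sigma]$ with probability tending to one, and that
\[
\int_{t_2}^\sigma(Nz_*-X_t)\,dt=o_P(N).
\]
For $k\le k_*$ we have $|j_v(k)-\tp(j_v)|\le C(Nz_*-k)|v|^2$. Replacing $j_v(X_t)$ by $\tp(j_v)$ on $[t_2,\sigma\wedge T]$ therefore costs $o_P(N|v|^2)$. On $[\sigma\wedge T,T]$, which has length at most $T'$, it costs $o_P(T'\tp(j_v))$, by the strong Markov property and Lemma~\ref{lem:erg}. This proves \eqref{eq:J}.

\emph{Conclusion.} By \eqref{eq:J}, the jumps of $v^\top S$ are $o(J(v)^{1/2})$. So $S_T$, standardised by $J$, is asymptotically standard normal. Its quadratic variation is $(1+o_P(1))J$, and by \eqref{eq:hess} this is $-\nabla^2\ell_T(\theta_0)$. Also $T\nabla^2\gamma=o(J)$ on $\Theta$. Hence $-\nabla^2L_T\asymp J$ on $\Theta$, and $-\nabla^2L_T(\theta)=(1+o_P(1))J$ as $\theta-\theta_0\to0$. With \eqref{eq:corrG} and \eqref{eq:scoreG}, we get, uniformly on $\Theta$,
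\[
\ell^*_T(\theta_0+v)-\ell_T^*(\theta_0)\le O_P(1)\{1+J(v)^{1/2}\}-cJ(v).
\]
So $J(\hat\theta-\theta_0)=O_P(1)$. Since $J(v)\ge c\sum_in_iv_i^2$, this proves (a).

If $n_K\to\infty$, the smallest eigenvalue of $J$ diverges. On each set $\{J(v)\le H\}$ we then have
\[
\ell^*_T(\theta_0+v)-\ell_T^*(\theta_0)=v^\top S_T-\tfrac12J(v)+o_P(1).
\]
Part (b) follows as for \eqref{eq:lin}, with the same studentisation argument.

If $n_i$ is bounded, we are in the first case of Step 3. Obtain $\theta_1$ by adding $t$ to $b_i$. Then $J(\theta_1-\theta_0)\asymp t^2n_i$, so $\Lambda=O_P(1)$. This proves (c).\qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
By \eqref{eq:aE} and \eqref{eq:lin}, coefficient by coefficient,
\[
\sqrt{T/N^{K-2}}\;P^N_{\hat b-b_0}(z)=\sqrt T\,\hat\delta_K\,(z-z_*)^{K-1}+o_P(1).
\]
The last diagonal entry of the inverse of $(\bE Y^{i+j})_{0\le i,j<K}$ is the reciprocal of the squared norm of the monic Hermite polynomial of degree $K-1$. That squared norm is $(K-1)!\,|R'(z_*)|^{1-K}$. So \eqref{eq:Sigma} gives $(\Sigma^{-1})_{KK}=\operatorname{Var}Z$. The claim on $\hat\mu$ follows from the block diagonal form of $\Sigma$.
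\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
In each regime, $\hat J=(1+o_P(1))J$ and $J^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal, conditionally on $\psi$ in regime (G). So $(\hat b_i-b_{i,0})/\{(\hat J^{-1})_{ii}\}^{1/2}\convd\cN(0,1)$. The bound $(J^{-1})_{ii}\le C/n_i$ gives the claim on power. The last assertion follows from contiguity.
\end{proof}

\end{document}
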